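\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\theoremstyle{definition}
\newtheorem{RMQ}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\varepsilon}

\begin{document}
\title{Minimax uniform rates in fixed-design regression under non-uniform strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Lipschitz function is observed on a $d$-dimensional grid with bounded stationary errors, whose strong mixing coefficients between $k$ sites and $l$ sites satisfy $\alpha_{k,l}(r)=O(r^{-a})$. We find the minimax exponent of uniform convergence for all $k\le l$, $a$ and $d$. The rate of the independent case survives if and only if either $k=l=\infty$, or $2\le k<l=\infty$ and $a\ge\frac d4(d+\sqrt{d^2+8d+8})$. In the second case a local median of means is optimal, whereas kernel estimators need $a\ge d(d+1)$. No positive bound on $\alpha_{1,\infty}$ is sufficient, however fast it decreases.

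\medskip\noindent
{\em AMS Subject Classifications} (2020): 60G60, 62G08, 62C20.
\end{abstract}

\section{Introduction}
The dependence between two regions of a random field is usually measured by coefficients which involve their sizes as well as their distance. The standard example is the coefficient $\alpha_{k,l}(r)$ between at most $k$ sites and at most $l$ sites lying $r$ apart (see Bolthausen \cite{Bol} and Doukhan \cite{Dou}). We ask how the numbers $k$ and $l$ affect the accuracy with which a signal can be recovered. The model is
\begin{equation}\label{model}
Y_i=g(i/n)+\e_i,\qquad i\in\Lambda_n=\{1,\dots,n\}^d,
\end{equation}
where $g$ is Lipschitz and $(\e_i)_{i\in\Z^d}$ is bounded, centered and stationary. For independent errors, the optimal rate of uniform convergence is that of Stone \cite{Sto},
$$u_n=(n^{-d}\log n)^{1/(d+2)}.$$
El Machkouri \cite{EM} showed that the kernel estimator
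\begin{equation}\label{kernel}
g_n(x)=\frac{\sum_{i\in\Lambda_n}Y_iK((x-i/n)/h_n)}{\sum_{i\in\Lambda_n}K((x-i/n)/h_n)}
\end{equation}
keeps this rate under a summability condition on the $\phi$-mixing coefficients $\phi_{\infty,1}$. His bounds in terms of $\alpha_{1,\infty}$ lose a power of $n$ or of $\log n$, even for bounded errors. This raises the question of which conditions on $\alpha_{k,l}$ preserve Stone's rate, and what the best rate is under the others.

Many sufficient conditions for uniform convergence under strong mixing are known. We refer to Hansen \cite{Han} and Matsuoka and Torrent \cite{MT} for sequences, and to Carbon, Tran and Wu \cite{CTW} and Yuan and Spindler \cite{YS} for fields. Lovas and Tukora \cite{LT} give uniform deviation bounds for median-of-means smoothers of mixing sequences. For conditions involving only one or two sites, the closest results are the moment inequalities of Dedecker \cite{D01} and of Blanchard, Carpentier and Zadorozhnyi \cite{BCZ}, and the deviation bound of Dedecker and Merlev\`ede \cite{DM} in dimension one. A difference between $k=1$ and $k=2$ is already visible in Dedecker's central limit theorem \cite{D98}, where $\alpha_{2,\infty}$ serves to make the limiting variance constant. We know of no earlier minimax result which separates the coefficients $\alpha_{k,l}$.

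We determine the minimax exponent for every $(k,l)$ and every polynomial decay. There are four regimes. In one of them the decay needed for Stone's rate is given by the root of a quadratic equation, and kernel estimators can be polynomially suboptimal although the errors are bounded. The lower bounds come from stationary fields which occasionally imitate a bump of $g$, while the law of any few sites is almost unchanged.

Section 2 describes the classes of errors and the estimator. The results are stated in Section 3 and proved in Section 4.

\section{Notations and Assumptions}
We write $|\cdot|$ for the maximum norm on $\R^d$, which defines all distances between sites. For $\Gamma\subset\Z^d$, let $\sharp\Gamma$ be its cardinality and $\F_\Gamma=\sigma(\e_i;\,i\in\Gamma)$. Put
\begin{align*}
\alpha(\mathcal U,\mathcal V)&=\sup\{|\P(U\cap V)-\P(U)\P(V)|;\ U\in\mathcal U,\ V\in\mathcal V\},\\
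\alpha_{k,l}(r)&=\sup\{\alpha(\F_\Gamma,\F_{\Gamma'});\ \sharp\Gamma\le k,\ \sharp\Gamma'\le l,\ \mathrm{dist}(\Gamma,\Gamma')\ge r\}.
\end{align*}
By symmetry we may suppose $1\le k\le l\le\infty$. Fix $A,B>0$. We assume throughout:
\begin{itemize}
\item[\textbf{A1)}] $K$ vanishes outside $[-1,1]^d$. On this cube it is Lipschitz and strictly positive.
\item[\textbf{A2)}] $g$ belongs to the set $\mathrm{Lip}(B)$ of $B$-Lipschitz functions on $[0,1]^d$.
\item[\textbf{A3)}] The field $(\e_i)$ is strictly stationary, $E\e_0=0$ and $|\e_0|\le1$.
\end{itemize}
For $a>0$, let $\E_{k,l}(a)$ be the class of fields satisfying \textbf{A3)} and
$$\alpha_{k,l}(r)\le Ar^{-a}\qquad\text{for all }r\ge1.$$

A sequence of estimators $\hat g_n$ \emph{attains} the rate $v_n$ on a class $\E$ if
$$\lim_{\lambda\to\infty}\limsup_{n\to\infty}\ \sup_{g\in\mathrm{Lip}(B),\,\e\in\E}\P(\|\hat g_n-g\|_\infty\ge\lambda v_n)=0.$$
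We call $v_n$ a \emph{lower rate} if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\hat g_n}\ \sup_{g\in\mathrm{Lip}(B),\,\e\in\E}\P(\|\hat g_n-g\|_\infty\ge cv_n)>0.$$
A lower rate which can be attained is the \emph{minimax rate}.

Besides $g_n$ we use a local version of the median of means, a device which goes back to Nemirovsky and Yudin \cite{NY}. Given $v\in(0,1)$ and an odd integer $J$, cut $[0,1]^d$ into $\lceil1/v\rceil^d$ equal cubes, called \emph{windows}. Among the sites $i$ with $i/n$ in a given window, choose cubes $I_1,\dots,I_J$ of side $m$ at mutual distances at least $m$. Here $m$ is the largest power of two for which this is possible in every window, so that $m\asymp nvJ^{-1/d}$ when the latter is large. On the window we set
$$\tilde g_n=\mathop{\mathrm{median}}_{1\le j\le J}\ m^{-d}\sum_{i\in I_j}Y_i.$$

\section{Main results}
Define
$$a_d=\frac d4\left(d+\sqrt{d^2+8d+8}\right),\qquad \kappa=d+1+\frac a{a+d}.$$
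Solving a quadratic equation shows that $a\ge a_d$ if and only if $2a/d\ge\kappa$. In particular $d<a_d<d(d+1)$.

\begin{Th}\label{T1}
Let $a>0$ and consider the class $\E_{k,l}(a)$.
\begin{itemize}
\item[\textbf{1)}] If $k=l=\infty$, the minimax rate is $u_n$.
\item[\textbf{2)}] If $2\le k<l=\infty$, the minimax rate is
$$v_n=\begin{cases}n^{-a/(a+\kappa)}&\text{if }a<a_d,\\ u_n&\text{if }a\ge a_d.\end{cases}$$
\item[\textbf{3)}] If $k=1$ and $l=\infty$, the minimax rate is
$$v_n=\begin{cases}n^{-a/(a+d+1+a/d)}&\text{if }a<d,\\ (n^{-d}\log n)^{1/(2d+2)}&\text{if }a=d,\\ n^{-a/(a+d+2a/d)}&\text{if }a>d.\end{cases}$$
\item[\textbf{4)}] If $l<\infty$, put $q=\lfloor(k+l)/2\rfloor$ and
$$\gamma=\max_{1\le j\le q}\ \frac{a\wedge dj}{(a\wedge dj)+d+2j}.$$
For $a\notin\{d,2d,\dots,qd\}$ the minimax rate is $n^{-\gamma}$. For the remaining values, $n^{-\gamma}$ is a lower rate and $n^{-\gamma}\log n$ is attained.
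\end{itemize}
All the upper bounds are attained by $\tilde g_n$, with $J=1$ except in \textbf{2)}.
\end{Th}

\begin{RMQ}
The least favourable fields depend on $n$. Each is finitely dependent, hence ergodic, and the lower bounds hold even if its law is known. The only quantity left undetermined is a possible logarithmic factor at the $q$ exceptional values in \textbf{4)}.
\end{RMQ}

The next result shows that a kernel estimator cannot replace the median in \textbf{2)}.

\begin{Th}\label{T2}
Let $2\le k<\infty$ and $\gamma'=a/((a+d)(d+1))$.
\begin{itemize}
\item[\textbf{1)}] If $h_n=(n^{-d}\log n)^{\min(\gamma',1/(d+2))}$, then $g_n$ attains the rate $h_n$ on $\E_{k,\infty}(a)$.
\item[\textbf{2)}] There is $c>0$ such that, whenever $h_n\to0$ and $nh_n\to\infty$,
$$\liminf_{n\to\infty}\ \sup_{g\in\mathrm{Lip}(B),\,\e\in\E_{k,\infty}(a)}\P(\|g_n-g\|_\infty\ge cn^{-d\gamma'})>0.$$
\end{itemize}
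\end{Th}

For the coefficient $\alpha_{1,\infty}$ used in \cite{EM}, the loss persists beyond the polynomial scale.

\begin{Prop}\label{P1}
Let $\beta(r)$ be any positive nonincreasing sequence. On the class of fields satisfying \textbf{A3)} and $\alpha_{1,\infty}\le\beta$, no estimator attains $u_n$. If $\beta(r)=Ae^{-ar}$, the minimax rate on this class is $(n^{-d}(\log n)^{d+1})^{1/(d+2)}$.
\end{Prop}

\begin{Cor}\label{C1}
Stone's rate can be attained on $\E_{k,l}(a)$ if and only if either $k=l=\infty$, or $2\le k<l=\infty$ and $a\ge a_d$. When $2\le k<l=\infty$, the kernel estimator attains it for some bandwidth if and only if $a\ge d(d+1)$.
\end{Cor}

\begin{RMQ}
The two thresholds are $(1+\sqrt{17})/4$ and $2$ on the line. In the plane they are $1+\sqrt7$ and $6$.
\end{RMQ}

\section{Proofs}
The letters $c,C$ denote positive constants which depend only on $d,a,A,B,k,l$ and $K$. We take $n$ large and $\lambda\ge1$. Put $S_\Gamma=\sum_{i\in\Gamma}\e_i$ and $\bar\e_\Gamma=S_\Gamma/\sharp\Gamma$. If $X$ is $\mathcal U$-measurable and $|X|\le1$, the classical covariance inequality (see \cite{Dou}) reads
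\begin{equation}\label{cov}
E|E(X|\mathcal V)-EX|\le4\alpha(\mathcal U,\mathcal V).
\end{equation}
Hence, on every class $\E_{k,l}(a)$ and for every cube $Q$ of side $L$,
\begin{equation}\label{var}
\sum_{i,j\in Q}|E\e_i\e_j|\le CL^ds(L),\qquad\text{where }s(L)=\sum_{r=1}^Lr^{d-1-a}.
\end{equation}
We often cut a cube of side $m$ into cubes of side $L$, called \emph{cells}. The parities of their positions divide the cells into $2^d$ \emph{colours}, and two cells of one colour are more than $L$ apart. Except in Section \ref{sT2}, $m$ and $L$ are powers of two.

\subsection{Proof of Theorem \ref{T1}: upper bounds}
We use $\tilde g_n$ with $v$ equal to the announced rate. Call a window \emph{bad} if $|\bar\e_{I_j}|>\lambda v$ for at least half of the indices $j$. On any other window $|\tilde g_n-g|\le(\lambda+B)v$. There are $O(v^{-d})$ windows, so it suffices to prove that, for large fixed $\lambda$ and uniformly over the class,
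\begin{equation}\label{goal}
\P(\text{a given window is bad})\le(C/\lambda+o(1))\,v^d.
\end{equation}

\begin{lemma}\label{L1}
On $\E_{\infty,\infty}(a)$, if $I$ is a cube of large side $m$, then $\|\bar\e_I\|_p\le C(p/m^d)^{1/2}$ for $p=c\log m$.
\end{lemma}
\begin{proof}
Let $\rho(r)$ be the supremum of the maximal correlations between $\F_\Gamma$ and $\F_{\Gamma'}$ over sets at distance at least $r$. Bradley \cite{Bra} proved that $\rho(r)\le2\pi\alpha_{\infty,\infty}(r)$ for every strictly stationary field with $\alpha_{\infty,\infty}(r)\to0$.

We use random signs as in Bryc and Smole\'nski \cite{BS}. Suppose $p\ge2$ and $\rho(r)^{2/p}\le1/4$. Let $X,X'$ be centered and measurable with respect to sets at distance at least $r$. Interpolation between $L^2$ and $L^\infty$ gives $\|E(X'|X)\|_p\le\frac12\|X'\|_p$, whence $\|X+X'\|_p\ge\|X\|_p-\frac12\|X'\|_p$. Adding the symmetric inequality yields $\|X-X'\|_p\le4\|X+X'\|_p$. So if the centered variables $X_t$ depend on sets at mutual distances at least $r$, then $\|\sum X_t\|_p\le4\|\sum\pm X_t\|_p$ for every choice of signs. By Khintchine's inequality,
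\begin{equation}\label{signs}
\Big\|\sum X_t\Big\|_p\le4\sqrt p\,\Big\|\sum X_t^2\Big\|_{p/2}^{1/2}.
\end{equation}

With $p=2$ and a fixed large $r$, applied to each coset of $r\Z^d$, this gives $ES_\Gamma^2\le C\sharp\Gamma$. Now cut $I$ into cells of side $L\asymp m^{1/4}$. For small $c$, inequality \eqref{signs} holds with $r=L$ and $p=c\log m$. Let $Q$ run over the $N\asymp m^{3d/4}$ cells of one colour. Applying \eqref{signs} to $\bar\e_Q^2-E\bar\e_Q^2$, we obtain
$$\Big\|\sum\bar\e_Q^2\Big\|_p\le CNL^{-d}+4\sqrt{pN}\le CNL^{-d}.$$
A second application gives $\|\sum\bar\e_Q\|_p\le C(pNL^{-d})^{1/2}$. We sum over the colours and divide by $2^dN$.
\end{proof}

For $v=u_n$ and $J=1$ we have $m^dv^2\asymp\log n$. A window is therefore bad with probability at most $(C/\lambda)^{c\log n}$, which proves \eqref{goal} in case \textbf{1)}.

For case \textbf{2)} we use a block martingale approximation, as in \cite{DM}. The mixing condition is applied at two different distances: $L$ for single sites and $m$ for pairs.

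\begin{lemma}\label{L2}
Let $I$ be a cube of side $m$, let $L\le m$, and let $\G$ be generated by errors at distance at least $m$ from $I$. On $\E_{2,\infty}(a)$, for every $x>0$,
$$\P(|\bar\e_I|>x\mid\G)\le\frac{Cs(L)}{m^dx^2}+Z,$$
where $Z\ge0$ and $EZ\le C\big(L^{-a}x^{-1}+(L/m)^dm^{-a}x^{-2}\big)$.
\end{lemma}
\begin{proof}
Order the cells of side $L$ in $I$. Let $\G_Q$ be generated by $\G$ and by the cells which precede $Q$ and have its colour. Put $D=\sum_QE(S_Q|\G_Q)$. Then $S_I-D$ is a sum of $2^d$ martingales, so that
$$\P(|\bar\e_I|>x\mid\G)\le\frac{2E(|D|\mid\G)}{xm^d}+\frac{2^{d+2}}{x^2m^{2d}}\sum_QE(S_Q^2|\G).$$
Inequality \eqref{cov}, applied to each $\e_i$, gives $E|D|\le Cm^dL^{-a}$. Applied to each $\e_i\e_j$, it gives $E|E(S_Q^2|\G)-ES_Q^2|\le CL^{2d}m^{-a}$. Finally $\sum_QES_Q^2\le Cm^ds(L)$ by \eqref{var}.
\end{proof}

Take $x=\lambda v$ and $L\asymp mv^{1/(a+d)}$, which balances the two terms in $EZ$. Then
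$$EZ\le C\lambda^{-1}m^{-a}v^{d-\kappa}.$$
Write $\delta=Cs(L)/(m^d\lambda^2v^2)$ for the deterministic term, and suppose $\delta<1$. Let $B_j=\{|\bar\e_{I_j}|>\lambda v\}$, let $p_j$ be its conditional probability given the errors in $I_1,\dots,I_{j-1}$, and set $\xi_j=1_{B_j}\min(1,\delta/p_j)$. By Lemma \ref{L2},
$$E(1_{B_j}-\xi_j)=E(p_j-\delta)_+\le C\lambda^{-1}m^{-a}v^{d-\kappa}.$$
The conditional mean of $\xi_j$ is at most $\delta$, and $\delta^{-\xi_j}\le1+\xi_j/\delta$. Hence $E\delta^{-\sum\xi_j}\le2^J$. On a bad window, one of $\sum\xi_j$ and $\sum(1_{B_j}-\xi_j)$ is at least $J/4$. Markov's inequality gives
\begin{equation}\label{mom}
\P(\text{the window is bad})\le(16\delta)^{J/4}+C\lambda^{-1}m^{-a}v^{d-\kappa}.
\end{equation}

If $a\ge a_d$, take $J\asymp\log n$. Then $m\asymp v^{-2/d}$, so $L\to\infty$ and $m^{-a}\le Cv^\kappa$. Since $a>d$, we have $\delta\le C/\lambda^2$. Thus \eqref{mom} implies \eqref{goal}.

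If $a<a_d$, keep $J$ fixed. Then $m^{-a}\asymp v^\kappa$ and $L^{-a}\asymp v^{d+1}$. For $a\ge d$ we have $\delta=O(v^{d\kappa/a-2}\log n)$, with $d\kappa/a>2$. For $a<d$ we have
$$\delta=O\big((L/m)^dL^{-a}v^{-2}\big)=O\big(v^{d/(a+d)+d-1}\big).$$
In both cases $\delta=O(n^{-c})$ with $c$ independent of $J$. A large enough $J$ gives \eqref{goal}, and settles case \textbf{2)}.

\begin{lemma}\label{L3}
On $\E_{1,\infty}(a)$, if $\sharp I=N$ and $x\ge2$, then
$$\P(|S_I|>x)\le C\begin{cases}Nx^{-1-a/d}&\text{if }a<d,\\ Nx^{-2}\log x&\text{if }a=d,\\ (N/x^2)^{a/d}&\text{if }a>d.\end{cases}$$
\end{lemma}
\begin{proof}
We apply the telescoping argument of Rio \cite{Rio} and Dedecker \cite{D01} to a truncated function. For $x>0$, let $F(x)=\max_{\Gamma\subset I}\P(|S_\Gamma|>x)$ and $\psi(t)=\mathrm{sgn}(t)\min((|t|-x)_+,x)$. Then
$$2x^2\,\P(|S_\Gamma|>2x)\le\sum_{i\in\Gamma}E\big(\e_i\psi(S_\Gamma)\big).$$
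Fix $i\in\Gamma$ and an integer $R\ge1$. Remove from $\Gamma$ the sites $j$ with $|j-i|<R$, one at a time and nearest first. The change in $\psi$ caused by $j$ is bounded by $1$. It is nonzero with probability at most $2F(x)$, and it depends only on sites at distance at least $|j-i|$ from $i$. The last value of $\psi$ is bounded by $x$ and depends only on sites at distance at least $R$. By \eqref{cov},
$$x^2F(2x)\le CN\Big(\sum_{r=1}^Rr^{d-1}\min(F(x),r^{-a})+xR^{-a}\Big).$$
For $a\le d$, take $R=\lceil x^{1/d}\rceil$. For $a>d$, let $R\to\infty$ to get $x^2F(2x)\le CNF(x)^{1-d/a}$. The number $M=\sup_{x>0}(x^2/N)^{a/d}F(x)$ is finite because $F(x)=0$ for $x\ge N$. It satisfies $M\le CM^{1-d/a}$, so $M\le C$.
\end{proof}

Taking $J=1$, $N=m^d\asymp(nv)^d$ and $x=\lambda vN$, each of the three bounds gives \eqref{goal} for the corresponding rate of case \textbf{3)}.

\begin{lemma}\label{L4}
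Let $l<\infty$, $1\le j\le q$, and let $I$ be a cube of side $m\ge2$. On $\E_{k,l}(a)$ we have $E\bar\e_I^{\,2j}\le Cm^{-(a\wedge dj)}$, with an extra factor $\log m$ if $a=dj$.
\end{lemma}
\begin{proof}
This is a variant of the usual counting method for even moments (see \cite{Dou}). Given $(i_1,\dots,i_{2j})\in I^{2j}$, let $G_r$ be the graph on $\{1,\dots,2j\}$ which joins two indices when their sites are within distance $r$. Let $r^*$ be the least integer $r\ge0$ for which $G_r$ has at most $j$ components. For $r<m$, at most $Cm^{dj}(r+1)^{dj}$ tuples have $r^*\le r$.

Suppose $r^*\ge1$. Then $G_{r^*-1}$ has more than $j$ components, at mutual distances at least $r^*$, and one of them is a single index. If $t$ positive integers have sum at most $2t-1$, every smaller positive integer is a subsum; this follows by induction on $t$, removing a largest term. So the components can be arranged in two nonempty groups, with at most $k$ and at most $l$ indices. Apply \eqref{cov} to separate the two groups, and again to separate the single index from the rest of its group. This gives $|E\e_{i_1}\cdots\e_{i_{2j}}|\le8\alpha_{k,l}(r^*)$. Summing over dyadic ranges of $r^*$, we find
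$$ES_I^{2j}\le Cm^{dj}\sum_{1\le2^t\le m}2^{t(dj-a)}.\qedhere$$
\end{proof}

In case \textbf{4)}, choose $j$ realizing $\gamma$. For $v=n^{-\gamma}$ we have $v^{-2j}m^{-(a\wedge dj)}\asymp v^d$, so Markov's inequality gives \eqref{goal}. If $a=dj$, the choice $v=n^{-\gamma}\log n$ absorbs the extra logarithm.

\subsection{Proof of Theorem \ref{T1}: lower bounds}
Let $\mu$ be a law on $[-1,1]^{\Lambda_m}$ and $\nu$ a law on $[-1,1]$, both centered, and let $0<\theta\le1/2$. We define the \emph{planted field} as follows. Each site is independently a \emph{germ} with probability $\theta m^{-d}$. A germ is isolated if no other germ is at distance less than $m$. The boxes $z+\Lambda_m$ of the isolated germs $z$ are disjoint, and we fill them with independent samples of $\mu$. All other sites receive independent samples of $\nu$.

This field satisfies \textbf{A3)}, and a given site lies in a filled box with probability at most $\theta$. Each $\e_i$ is a function of independent marks at distance less than $2m$ from $i$, so
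\begin{equation}\label{range}
\alpha_{\infty,\infty}(r)=0\qquad\text{for }r\ge4m.
\end{equation}
For smaller $r$ we use the following bound, in which $\|\cdot\|$ is the total variation norm. If $\G\supset\F_{\Gamma'}$, then
\begin{equation}\label{tv}
\alpha(\F_\Gamma,\F_{\Gamma'})\le E\big\|\mathrm{Law}((\e_i)_{i\in\Gamma}\mid\G)-\nu^{\otimes\Gamma}\big\|.
\end{equation}
Indeed $\mathrm{Cov}(1_U,1_V)=E[(\P(U|\G)-t)(1_V-\P(V))]$ for every $V\in\G$ and every constant $t$.

Fix a smooth function $\varphi\ge0$, with maximum $1$ and compact support in $(0,1)^d$. For small $h>0$, put $f_i=h\varphi(i/m)$, $i\in\Lambda_m$. We say that $\mu$ \emph{hides $f$ with weight $w$} if, for some probability measure $\zeta$,
$$\mu\ge\frac w2(\zeta*\delta_f+\zeta*\delta_{-f}).$$
This holds if $\mu=\frac12(\mu_++\mu_-)$ and the laws $\mu_+*\delta_f$ and $\mu_-*\delta_{-f}$ have overlap at least $w$. Here the \emph{overlap} of two laws is the mass of their minimum. If $\mathcal A=\int\sqrt{dP\,dP'}$ is their Hellinger affinity, Le Cam's inequalities \cite[Section 2.4]{Tsy} say that the overlap is at least $\mathcal A^2/2$ and at least $1-\sqrt{2(1-\mathcal A)}$.

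The boxes have random positions, so we need a prior on $g$ which allows a bump at every position.

\begin{lemma}\label{L5}
There is $c_0>0$ with the following property. Suppose that $3m\le n$, that $h=c_0m/n$ and that $\mu$ hides $f$ with weight $w$. Then, for the planted field and every estimator $\hat g$,
$$\sup_{g\in\mathrm{Lip}(B)}\P(\|\hat g-g\|_\infty\ge h)\ge\tfrac12\big(1-e^{-c\theta w(n/m)^d}\big).$$
\end{lemma}
\begin{proof}
Take $\lfloor n/(3m)\rfloor^d$ disjoint lattice translates of $T=(0,3m]^d$ in $(0,n]^d$. For $nx\in T$, let
$$g(x)=\frac{bm}n\sum_{j\in\{1,2,\dots\}^d}\frac{Z_j}{|j|^{d+2}}\prod_{t=1}^d\sin\frac{\pi j_tnx_t}{3m},$$
where the $Z_j$ are independent and uniform on $[-1,1]$. Call this law $\Pi$. Use independent copies on the translates, put $g=0$ elsewhere, and take $g$ independent of the errors. For a small constant $b$ we always have $g\in\mathrm{Lip}(B)$.

For $z\in(m,2m]^d$, the function $f_z(x)=h\varphi((nx-z)/m)$ is supported inside $T/n$. Its sine coefficients are at most $Ch|j|^{-2d-3}$ in absolute value, uniformly in $z$. Adding $f_z$ to $g$ thus shifts each $Z_j$ by some $t_j$, and $\sum|t_j|\le1/2$ if $c_0$ is small. The event that $|Z_j|\le1-|t_j|$ for all $j$ has probability at least $1/2$. If $\Pi_z$ is the law conditioned on this event, then $\Pi\ge\frac12\Pi_z*\delta_{\omega f_z}$ for both signs $\omega$.

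Call $T$ favourable if it contains exactly one germ $z$, and $z\in(m,2m]^d$. This germ is then isolated. The translates of $T$ are favourable independently, each with probability at least $c\theta$. Given the germs, the function $g$ on a favourable cube and the errors in its box have joint law
$$\Pi\otimes\mu\ \ge\ \frac w4\sum_{\omega=\pm1}(\Pi_z*\delta_{\omega f_z})\otimes(\zeta*\delta_{-\omega f}).$$
So with probability $w/2$, independently over favourable cubes, this pair may be generated as $(g^0+\omega f_z,\ \xi-\omega f)$, where $\omega$ is a fair sign independent of all the other variables used. The observations then do not depend on $\omega$, while the two corresponding functions $g$ are $2h$ apart. With probability at least $1-e^{-c\theta w(n/m)^d}$ this occurs in some cube. In that event, the error is at least $h$ with conditional probability at least $1/2$.
\end{proof}

To prove that $v$ is a lower rate, we take $m\asymp nv$ and $h=c_0m/n$. By Lemma \ref{L5}, it suffices to find a planted field in the class with
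\begin{equation}\label{lowgoal}
\theta w\ge cv^d.
\end{equation}
We give three constructions. In each, a sample of $\mu$ starts with a fair sign $\omega$.

In the first construction, a shift of the errors is compensated on rare cells, which are often absent from the whole box. Hiding a change of mean behind a rare event is a familiar idea in mean estimation (see \cite{DLLO}).

\begin{lemma}\label{L6}
Let $\nu$ be uniform on $[-1,1]$, let $L\le m$, and suppose that $\tau=\frac12(L/m)^d\ge h$. There is a law $\mu$ which hides $f$ with weight $1/2$ and whose planted field satisfies, for finite $k$,
$$\alpha_{k,\infty}(1)\le C\theta h,\qquad\alpha_{k,\infty}(L)\le C\theta h^2/\tau,\qquad\alpha_{1,\infty}(L)=0.$$
\end{lemma}
\begin{proof}
Make each cell of side $L$ active with probability $\tau$, and flag each site of an active cell with probability $h/\tau$, all independently. Put $U_i=[-1+h,1-h]-\omega f_i\subset[-1,1]$. Given these choices, the $\e_i$ are independent, uniform on $U_i$ at unflagged sites and uniform on $[-1,1]\setminus U_i$ at flagged sites. A site is flagged with probability $h$, so $\e_i$ has law $\nu$ given $\omega$. With probability at least $1/2$ no cell is active, and then $\e+\omega f$ is uniform on $[-1+h,1-h]^{\Lambda_m}$. This is the hiding property.

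Let $\sharp\Gamma\le k$ and let $\Gamma'$ be disjoint from $\Gamma$. In \eqref{tv}, condition on the germs, the signs, the active cells and $\F_{\Gamma'}$. The errors in $\Gamma$ are then independent. A site of a filled box has a flag probability $p_i\in\{0,h/\tau\}$ of mean $h$, and its law is at distance $2|p_i-h|$ from $\nu$. The first bound follows.

If $\mathrm{dist}(\Gamma,\Gamma')\ge L$, no cell meets both sets. We now condition only on the germs, the signs and $\F_{\Gamma'}$. Distinct cells meeting $\Gamma$ are independent, and each single error has law $\nu$, which gives the third assertion. Any $t\ge2$ sites of one cell are all flagged with probability $\tau(h/\tau)^t\le h^2/\tau$. By inclusion--exclusion, the law of the flags in $\Gamma$ is within $Ch^2/\tau$ of that of independent flags with probability $h$. Such flags would produce exactly $\nu^{\otimes\Gamma}$. Since $\Gamma$ meets a filled box with probability at most $k\theta$, the second bound follows.
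\end{proof}

Take $\theta=cv^d$ with $c$ small, so that \eqref{lowgoal} holds. In case \textbf{2)} with $a<a_d$, choose $L\asymp mv^{1/(a+d)}$. Then $\tau\asymp v^{d/(a+d)}$ exceeds $h$, and
$$v^dh\asymp L^{-a},\qquad v^dh^2/\tau\asymp v^\kappa\asymp m^{-a}.$$
The first relation controls the distances $r<L$, and the second the distances $L\le r<4m$. With \eqref{range}, the field belongs to $\E_{k,\infty}(a)$. In case \textbf{3)} with $a<d$, choose the least $L$ with $\tau\ge h$. Then $L\asymp mv^{1/d}$ and again $v^dh\asymp L^{-a}$, so the field belongs to $\E_{1,\infty}(a)$.

\begin{lemma}\label{L7}
Let $h$ be small and let $H\ge1$ be an integer with $2^HL\le m$ and $2^{dH}\le h^{-1/2}$. There are laws $\nu,\mu$ such that $\mu$ hides $f$ with weight
$$w=\tfrac12\exp\big(-C(m/L)^dh^2/H\big)$$
and the planted field satisfies
$$\alpha_{1,\infty}(r)\le8\theta\min(1,(L/r)^d),\qquad\alpha_{1,\infty}(2^{H-1}L)=0.$$
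If $L=H=1$, the errors are independent.
\end{lemma}
\begin{proof}
Let $p(y)$ be the probability density on $\R^2$ proportional to $(1-y_1^2-y_2^2)_+^6$, and let $\nu$ be its first marginal. With $e_1=(1,0)$, write
$$p(y\mp he_1)=p_0(y)(1\pm\eta(y)).$$
Here $p_0$ is an even density, $\eta$ is odd and $|\eta|\le1$. As $p^{1/6}$ is Lipschitz, we have $|\eta|\le Chp_0^{-1/6}$. Hence $\int\eta^6p_0\le Ch^6$ and $\int\eta^2p_0\le Ch^2$.

For $0\le j<H$, let $\tau_j$ be proportional to $2^{-dj}$, with sum $1$. Then $\tau_j\ge2^{-dj-1}\ge\sqrt h$. Define
$$\eta_j=\frac{\eta}{H\tau_j}\,1_{\{|\eta|\le\sqrt h\}}+\eta\,1_{\{|\eta|>\sqrt h\}}.$$
These functions are odd and bounded by $1$. They satisfy $\sum\tau_j\eta_j=\eta$ and
\begin{equation}\label{chi}
\int\eta_j^2p_0\le Ch^2(H\tau_j)^{-2}+Ch^4\le\tfrac12.
\end{equation}

To each cell of side $2^jL$, $0\le j<H$, attach a coin with success probability $\tau_j/(\tau_0+\dots+\tau_j)$ and a vector with density $p_0(1+\omega\eta_j)$. All these are independent given $\omega$. The \emph{piece} of a site is the largest cell which contains it and whose coin succeeds. The pieces partition $\Lambda_m$, and the piece of a given site has side $2^jL$ with probability $\tau_j$. If $W$ is the vector attached to the piece of $i$, set
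$$\e_i=\Big\langle W-\omega he_1,\ \Big(\varphi(i/m),\sqrt{1-\varphi(i/m)^2}\Big)\Big\rangle.$$
Given $\omega$, the vector $W-\omega he_1$ has density $p$. By rotation invariance $\e_i$ has law $\nu$ given $\omega$. In particular the errors are independent when $L=H=1$.

The vector $\e+\omega f$ is a function of the pieces and their vectors, and this function does not involve $\omega$. On a piece of side $2^jL$, the densities for the two signs have affinity
$$\int p_0\sqrt{1-\eta_j^2}\ge\exp\Big(-2\int\eta_j^2p_0\Big).$$
The expected number of such pieces is $\tau_j2^{-dj}(m/L)^d\le2\tau_j^2(m/L)^d$. Apply Le Cam's inequality given the partition, and then Jensen's inequality and \eqref{chi}. Since $h^4\le h^2/H$, this gives the stated weight.

Finally let $\Gamma=\{i\}$ and $\mathrm{dist}(i,\Gamma')\ge r$. In \eqref{tv}, condition on everything except the variables attached to the cells of side at most $r$ containing $i$ (or except $\e_i$, if $i$ is in no filled box). This determines the errors in $\Gamma'$. Put $t=\sum_{2^jL>r}\tau_j\le\min(1,2(L/r)^d)$. In a filled box, the piece of $i$ has side at most $r$ with probability $1-t$. In that event, the conditional law of $\e_i$ is its law given $\omega$ and this event, which is within $2t$ of $\nu$. Therefore $\alpha_{1,\infty}(r)\le4\theta t$.
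\end{proof}

We apply Lemma \ref{L7} three times.

First take $L=H=1$ and $\theta=1/2$, and let $m$ be within a factor two of a small multiple of $nu_n$. Then $m^dh^2$ is at most a small multiple of $\log n$, so $w\ge u_n^d$. This recovers Stone's lower rate for bounded independent errors, and finishes cases \textbf{1)} and \textbf{2)}.

In case \textbf{3)} with $a>d$, take $H=1$, $L\asymp v^{-d/a}$ and $\theta=cv^d$. Then $(m/L)^dh^2\asymp1$, so \eqref{lowgoal} holds. Moreover $\alpha_{1,\infty}(r)\le8\theta1_{\{r<L\}}\le Ar^{-a}$.

In case \textbf{3)} with $a=d$, take $H=\lfloor c\log n\rfloor$, $L\asymp1/v$ and $\theta=cv^d$, with $c$ small. Now $(m/L)^dh^2\asymp\log n$, so \eqref{lowgoal} holds again. Moreover $\alpha_{1,\infty}(r)\le8\theta(L/r)^d\le Ar^{-d}$. This finishes case \textbf{3)}.

\begin{lemma}\label{L8}
Let $l<\infty$ and $1\le j\le q+1$. Suppose that $h$ is small and $m^dh^2$ is large. There are laws $\nu,\mu$ such that $\mu$ hides $f$ with weight $w\asymp(m^dh^2)^{1-j}$ and the planted field satisfies $\alpha_{k,l}(1)\le C\theta wh^{2j}$. If $j=q+1$, then $\alpha_{k,l}(1)=0$.
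\end{lemma}
\begin{proof}
Let $\nu$ have a density $p$ proportional to $(1-y^2)_+^2$. Since $\sqrt p$ is Lipschitz, $\nu$ and its translate by $x$ have affinity at least $1-Cx^2$. Partition $\Lambda_m$ into $N=2^s-1\asymp m^dh^2$ blocks with at most $ch^{-2}$ sites each. On a block $b$, the laws $\nu^{\otimes b}$ and $\nu^{\otimes b}*\delta_{-2\omega f}$ have overlap at least $1/2$. Let $\nu^+_{b,\omega}$ be their minimum, normalized to mass one. Then $\nu^-_{b,\omega}=2\nu^{\otimes b}-\nu^+_{b,\omega}$ is a probability measure, and $\nu^+_{b,\omega}*\delta_{\omega f}$ does not depend on $\omega$.

For $\Gamma\subset b$, put $R_\Gamma=\prod_{i\in\Gamma}p(y_i+2\omega f_i)/p(y_i)$. The density of $\nu^+_{b,\omega}$ with respect to $\nu^{\otimes b}$ is $1\wedge R_b$ times a factor at most $2$. We have
$$\int|1\wedge R_b-1\wedge R_{b\setminus\Gamma}|\,d\nu^{\otimes b}\le\int|R_\Gamma-1|\,d\nu^{\otimes\Gamma}\le Ch\,\sharp\Gamma,$$
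and $R_{b\setminus\Gamma}$ does not involve the coordinates in $\Gamma$. So the marginals of $\nu^\pm_{b,\omega}$ on $\Gamma$ have the form
\begin{equation}\label{marg}
\nu^{\otimes\Gamma}\pm\Delta,\qquad\|\Delta\|\le Ch\,\sharp\Gamma.
\end{equation}

We now use the construction of Alon, Babai and Itai \cite{ABI} from BCH codes: there are $2^s-1$ vectors in $\mathbb F_2^{1+s(j-1)}$, any $2j-1$ of which are linearly independent. (For $j=1$ they all equal $1$.) Assign them to the blocks in uniformly random order, and call $y_b$ the vector of $b$. Put $\sigma_b=(-1)^{\langle\xi,y_b\rangle}$, where $\xi$ is an independent uniform vector. Given these signs and $\omega$, fill the blocks independently with the laws $\nu^{\sigma_b}_{b,\omega}$. All the signs are positive when $\xi=0$. Thus $\mu$ hides $f$ with weight $\frac12(N+1)^{1-j}$.

The mean of a product of $t$ distinct signs is the proportion of $t$-element subfamilies of the vectors whose sum is zero. It vanishes for $1\le t<2j$. Two distinct zero-sum subfamilies of size $t$ share at most $t-j$ members, so there are at most $\binom N{t-j+1}$ of them. For $2j\le t\le k+l$ the mean is therefore at most $CN^{1-j}$.

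Expand the product of the marginals \eqref{marg} over the blocks. The law under $\mu$ of any $k+l$ sites is within $CN^{1-j}h^{2j}$ of the product law, and equals it if $2j>k+l$. For the planted field, the same holds with an extra factor $(k+l)\theta$. The bounds on $\alpha_{k,l}(1)$ follow.
\end{proof}

In case \textbf{4)}, let $v=n^{-\gamma}$. Since $\gamma<d/(d+2)$, we have $m^dh^2\to\infty$. By the definition of $\gamma$,
\begin{equation}\label{allt}
v^{d+2t}\le(nv)^{-(a\wedge dt)}\qquad\text{for }0\le t\le q.
\end{equation}
Take $j=\min(\lceil a/d\rceil,q+1)$ and $\theta=cv^d/w$, so that \eqref{lowgoal} holds. As $d(j-1)<a$, inequality \eqref{allt} with $t=j-1$ shows that $\theta\le1/2$ for small $c$. If $j=q+1$, the field belongs to the class because $\alpha_{k,l}(1)=0$. Otherwise $a\le dj$, and \eqref{allt} with $t=j$ gives $\alpha_{k,l}(1)\le Ccv^{d+2j}\le A(4m)^{-a}$. With \eqref{range}, the field again belongs to $\E_{k,l}(a)$. This proves Theorem \ref{T1}.\qed

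\subsection{Proof of Theorem \ref{T2}}\label{sT2}
Write $g_n(x)=\sum_iw_i(x)Y_i$. By \textbf{A1)}, each nonzero weight is of order $(nh_n)^{-d}$.

For part \textbf{1)}, put $h=h_n$, $m=nh$, $L=\lceil h^{-(d+1)/a}\rceil$ and $b=(L/m)^d$. The choice of $h$ gives
\begin{equation}\label{small}
b\le Ch/\log n,\qquad s(L)m^{-d}\le Ch^2/\log n.
\end{equation}
For the second inequality, use $h\ge u_n$ if $a>d$, and $s(L)m^{-d}\le CbL^{-a}\log n$ if $a\le d$.

Tile $\Lambda_n$ with cells of side $L$, truncated at the boundary, and order them. Let $\G_Q$ be generated by the earlier cells of the colour of $Q$. Cover $[0,1]^d$ by $O(h^{-d})$ cubes $T$ of side $h$. In the following sums, $Q$ runs over the $O(1/b)$ cells which carry a nonzero weight for some $x\in T$:
\begin{align*}
D_T&=m^{-d}\sum_Q\sum_{i\in Q}|E(\e_i|\G_Q)|,\\
V_T&=m^{-2d}\sum_Q\sum_{i,j\in Q}|E(\e_i\e_j|\G_Q)-E\e_i\e_j|.
\end{align*}
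By \eqref{cov}, $ED_T\le Ch^{d+1}$ and $EV_T\le Cbh^{d+1}$. So the event $\Omega_\lambda$ that $D_T\le\lambda h$ and $V_T\le\lambda bh$ for all $T$ has probability at least $1-C/\lambda$.

For $x\in T$, the variable $g_n(x)-Eg_n(x)$ is the sum of $2^d$ martingales and of a term bounded by $CD_T$. The martingale increments are at most $Cb$. By \eqref{var} and \eqref{small}, the predictable variations are at most $C\lambda h^2/\log n$ on $\Omega_\lambda$. Freedman's inequality \cite{Fre} states that a martingale $M$ started at zero, with increments bounded by $b'$, satisfies
$$\P(|M|\ge t,\ \langle M\rangle\le y)\le2\exp\big(-t^2/(2y+2b't)\big).$$
It follows that
$$\P\big(\Omega_\lambda,\ |g_n(x)-Eg_n(x)|>C\lambda h\big)\le Cn^{-c\lambda}.$$
Split $[0,1]^d$ into at most $n^C$ sets of diameter at most $n^{-2}$, on each of which $\{i;\,w_i(x)\neq0\}$ is constant. On each set, $g_n-Eg_n$ oscillates by at most $Cn^{-2}/h\le Ch$. A union bound and the estimate $|Eg_n-g|\le Bh$ prove part \textbf{1)}.

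For part \textbf{2)}, put $v=n^{-d\gamma'}$. If $h_n\ge v$, take zero errors and $g(x)=Bx_1$. Then $g_n(0)-g(0)\ge ch_n\ge cv$.

If $h_n<v$, take $g=0$ and a planted field with $m=\lfloor n^{d/(a+d)}\rfloor$, $\theta=cm^{-a}$ and $\nu=\delta_0$. Under $\mu$, all the errors equal one fair sign. By \eqref{range} and \eqref{tv}, this field belongs to $\E_{k,\infty}(a)$. The germs have density of order $n^{-d}$. So, with probability bounded away from zero, there is exactly one germ in $[-2n,2n]^d$ and its box lies in $\Lambda_n$. At a design point $x$ of this box,
$$|g_n(x)|\ge c\min\big(1,(m/(nh_n))^d\big)\ge cv,$$
because $(m/n)^d\asymp v^{d+1}$.\qed

\subsection{Proof of Proposition \ref{P1}}
Let $\theta=n^{-1/4}$, and let $L$ be the largest power of two with $L\le\log n$ and $8\theta\le\beta(L)$. Then $L\to\infty$, and $L\asymp\log n$ in the geometric case. Put $v=L^{d/(d+2)}u_n$. Apply Lemma \ref{L7} with $H=1$ and with $m$ within a factor two of a small multiple of $nv$. The planted field has $\alpha_{1,\infty}\le\beta$, and $w\ge n^{-1/20}$. Since $v^d\le n^{-1/3+o(1)}$, condition \eqref{lowgoal} holds. Thus $v$ is a lower rate, and $v/u_n\to\infty$.

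For the upper bound we use Dedecker's inequality \cite{D01}. For a centered stationary field, a finite set $I$ and $p\ge2$, it states that
$$\|S_I\|_p^2\le2p\,\sharp I\Big(\|\e_0\|_p^2+\sum_{j<_{lex}0}\|\e_jE_{|j|}(\e_0)\|_{p/2}\Big).$$
Here $E_r$ is the conditional expectation given the sites which precede $0$ lexicographically and lie at distance at least $r$ from it. By \eqref{cov}, the term of index $j$ is at most $(4Ae^{-a|j|})^{2/p}$. Hence $\|S_I\|_p^2\le Cp^{d+1}\sharp I$. Markov's inequality with $p=\log n$ gives \eqref{goal} for $J=1$ and $v=(n^{-d}(\log n)^{d+1})^{1/(d+2)}$.\qed

\subsection{Proof of Corollary \ref{C1}}
Outside the two cases listed, Theorem \ref{T1} provides a lower rate $v_n$ with $v_n/u_n\to\infty$, so $u_n$ cannot be attained. In these two cases it is attained by $\tilde g_n$. The last assertion follows from Theorem \ref{T2}, since $\gamma'\ge1/(d+2)$ if and only if $a\ge d(d+1)$.\qed

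\begin{thebibliography}{99}
\bibitem{ABI} N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} 7 (1986), 567--583.
\bibitem{BCZ} G. Blanchard, A. Carpentier and O. Zadorozhnyi. Moment inequalities for sums of weakly dependent random fields. arXiv:2306.16403.
\bibitem{Bol} E. Bolthausen. On the central limit theorem for stationary mixing random fields. \emph{Ann. Probab.} 10 (1982), 1047--1050.
\bibitem{Bra} R. C. Bradley. Equivalent mixing conditions for random fields. \emph{Ann. Probab.} 21 (1993), 1921--1926.
\bibitem{BS} W. Bryc and W. Smole\'nski. Moment conditions for almost sure convergence of weakly correlated random variables. \emph{Proc. Amer. Math. Soc.} 119 (1993), 629--635.
\bibitem{CTW} M. Carbon, L. T. Tran and B. Wu. Kernel density estimation for random fields. \emph{Statist. Probab. Lett.} 36 (1997), 115--125.
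\bibitem{D98} J. Dedecker. A central limit theorem for stationary random fields. \emph{Probab. Theory Related Fields} 110 (1998), 397--426.
\bibitem{D01} J. Dedecker. Exponential inequalities and functional central limit theorems for random fields. \emph{ESAIM Probab. Statist.} 5 (2001), 77--104.
\bibitem{DM} J. Dedecker and F. Merlev\`ede. A deviation bound for $\alpha$-dependent sequences with applications to intermittent maps. arXiv:1601.05567.
\bibitem{DLLO} L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44 (2016), 2695--2725.
\bibitem{Dou} P. Doukhan. \emph{Mixing: Properties and Examples}. Springer, 1994.
\bibitem{EM} M. El Machkouri. Nonparametric regression estimation for random fields in a fixed-design. arXiv:math/0502091.
\bibitem{Fre} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3 (1975), 100--118.
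\bibitem{Han} B. E. Hansen. Uniform convergence rates for kernel estimation with dependent data. \emph{Econometric Theory} 24 (2008), 726--748.
\bibitem{LT} A. Lovas and M. Tukora. Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974.
\bibitem{MT} D. H. Matsuoka and H. da Silva Torrent. Uniform convergence of kernel averages under fixed design with heterogeneous dependent data. arXiv:2603.04681.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Rio} E. Rio. \emph{Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}. Springer, 2000.
\bibitem{Sto} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10 (1982), 1040--1053.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
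\bibitem{YS} Z. Yuan and M. Spindler. Bernstein-type inequalities and nonparametric estimation under near-epoch dependence. arXiv:2208.11433.
\end{thebibliography}
\end{document}
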